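# Sharp Residual Bounds for Rotary Key-Query Compression under Stationary Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured compression narrows an attention head without adding operations at inference time. MoDeGPT bounds the error of its value-output step by a tail of singular values, but its key-query bound involves the entire query and key spectra. We determine how close key-query compression can come to a tail bound when the compressed head must still use rotary embeddings.

We measure the squared error of the unmasked logits and assume stationary calibration, meaning that the inputs have the same second moment at every position. Let $\tau_r^2$ be the best rank-$r$ error of the logit matrix, and let $M^2$ be the product of the traces of the query and key correlations. With $k\ge r$ rotary pairs, the best worst-case guarantee is $O(\tau_r^2+\rho M^2)$. The order of $\rho$ is $1/k$ if pairs are selected and rescaled, $r/k^2$ if their weights are refitted, and $r^3/k^4$ if their frequencies may also change. Each rate is matched by a head with $\tau_r=0$, whose size and frequencies we choose. The last rate requires weights exponentially large in $k/r$.

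## 1 Introduction

MoDeGPT (Lin et al., 2024) compresses a Transformer layer by solving one reconstruction problem for each of three modules. The value-output module is linear, and its error is exactly a singular value tail. In the key-query module, a rotary position embedding (Su et al., 2024) separates the two matrices, so the method selects columns by CR decomposition. When $k$ of $d$ rotary pairs remain, its guarantee reads
$$V_{\rm II}\le (1-k/d)^2M^2,\qquad M^2=\operatorname{tr}C_Q\,\operatorname{tr}C_K .$$
Lin et al. find this module the most sensitive per parameter, and they connect this to the absence of a residual spectrum in the bound.

The missing residual could have three causes: the analysis, the restriction to column selection, or the rotary architecture. We separate them. A residual bound with an additive term is attainable in MoDeGPT's own inference format, but no choice of weights or frequencies removes the additive term. Under stationary calibration, and up to absolute constants, our contributions are as follows.

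- **Retained frequencies.** Keeping $k$ of the original frequencies and refitting the weights gives error $O(\tau_r^2+rk^{-2}M^2)$, with weights of comparable size. The additive term is optimal. Selection with rescaling stays at $M^2/k$, even for rank-one logits.
- **All rotary heads.** With arbitrary frequencies and weights, the optimal additive term is $r^3k^{-4}M^2$. In particular, no multiple of $\tau_r^2$ alone bounds the error.
- **Weight size.** If compression may enlarge $M$ by a factor $G\ge C\log^2(2k)$, the optimal additive term is $\big(r^3/k^4+r/(k\log G)^2\big)M^2$. With polynomial $G$, new frequencies improve the worst case by only logarithmic factors.

## 2 Background and Related Work

### 2.1 Related Works

**Key-query compression.** MoDeGPT builds on sampled matrix multiplication, whose rescaled form has error $M^2/k$ (Drineas et al., 2006). A³ (Wong et al., 2025) solves the problem without rotations by an SVD and selects pairs when rotations are present. RACE (Tenison et al., 2026) shows that compatible coordinate selections must keep whole pairs, and bounds the error by the energy of the discarded pairs. These guarantees for rotary heads do not improve when the logits have low rank. KQ-SVD (Lesens et al., 2025) attains the logit tail by projecting query and key states. Such projections generally cannot be folded through the rotation.

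**Structured low-rank approximation.** The closest residual bound is due to Kapralov et al. (2023). They approximate a scalar positive semidefinite Toeplitz matrix $L$ by a Toeplitz matrix of rank $\widetilde O(r\log(1/\delta)/\epsilon)$, with Frobenius error $(1+\epsilon)\tau_r+\delta\|L\|_F$. Rotary logits are block Toeplitz and need not be semidefinite. Our lower bounds rule out this logarithmic dependence for rotary approximants. Iosevich (2026) observes that a single corner entry has rank one but is expensive to approximate by sampling Fourier characters. This is our instance for $r=1$, which we analyze against every rotary head.

**Exponential sums.** The endpoint scale $k^{-2}$ for sums of $k$ exponentials is known from Erdélyi (2017), and Zhang (2026) gives sharp extrapolation exponents. Our lower bounds adapt Turán's (1984) extrapolation argument and the idea of separating frequency clusters (Chen et al., 2016). Our upper bounds use diagonal averaging (Cadzow, 1988), reproducing filters (see Ostrovskii, 2024), decomposition toward the corners of a Toeplitz operator (Rochberg, 1987), and Dolph's (1946) Chebyshev substitution.

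### 2.2 Rotary Attention

A head with $d$ pairs has frequencies $\theta_j\in\mathbb R$ and weights $u_j,v_j\in\mathbb C^{d_h}$. The real and imaginary parts of these vectors are the columns of $W_Q$ and $W_K$. A query token $x$ at position $m$ and a key token $y$ at position $n$ have logit $x^\top F(m-n)y$, where
$$F(t)=\operatorname{Re}\sum_{j=1}^d e^{\mathrm i\theta_jt}u_jv_j^* .$$
Given calibration samples $X_1,\dots,X_N\in\mathbb R^{T\times d_h}$, let $Q,K\in\mathbb R^{NT\times 2d}$ stack their rotated queries and keys. Put $C_Q=Q^\top Q$ and $C_K=K^\top K$.

### 2.3 Low-Rank Matrix Approximation

The benchmark is the squared error of the rank-$r$ truncated SVD of $QK^\top$:
$$\tau_r^2=\sum_{i>r}\sigma_i^2\big(C_Q^{1/2}C_K^{1/2}\big).$$
We use two known tools.

**I. Hankel-norm approximation** (Adamyan et al., 1971; for blocks, Glover, 1984, and Peller, 2003, Chapter 4). For every bounded infinite block Hankel matrix $\Gamma$ and every $n$, some block Hankel matrix $\Gamma'$ of rank at most $n$ satisfies $\|\Gamma-\Gamma'\|_2=\sigma_{n+1}(\Gamma)$.

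**II. Determinantal column selection** (see Dereziński et al., 2020). For $\lambda>0$, draw a column set $S$ of $Y$ with probability proportional to $\det(Y_S^*Y_S/\lambda)$. Then, for every vector $v$,
$$\mathbb E|S|=\sum_i\frac{\sigma_i^2(Y)}{\sigma_i^2(Y)+\lambda},\qquad \mathbb E\operatorname{dist}(Yv,\operatorname{span}Y_S)^2\le\lambda\|v\|^2. \tag{1}$$
Both statements hold over $\mathbb C$. The first follows by differentiating the normalizer $\det(I+YY^*/\lambda)$. For the second, appending a column $x$ to $Y$ in the normalizer gives $\mathbb E\operatorname{dist}(x,\operatorname{span}Y_S)^2=\lambda x^*(YY^*+\lambda I)^{-1}x$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

## 3 Limits of Key-Query Compression

### 3.1 Reconstruction Objective

For a compressed rotary head with at most $k$ pairs, define
$$V=\|QK^\top-\hat Q\hat K^\top\|_F^2 .$$
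This is the sum over all pairs of samples through which Lin et al. prove their Theorem 2. Their within-sample error satisfies $V_{\rm II}\le V$, with equality when $N=1$. Our two main lower bounds have $N=1$, so Theorems 1–4 hold for both objectives.

The *gain* of the compressed head is $\hat M/M$, where $\hat M^2=\operatorname{tr}\hat C_Q\operatorname{tr}\hat C_K$.

**Assumption 1 (Stationary calibration).** If $x_{i,m}$ is the input at position $m$ of sample $i$, then $\sum_i x_{i,m}x_{i,m}^\top$ does not depend on $m$.

For example, a calibration set closed under cyclic shifts of the rows satisfies this assumption.

### 3.2 Lower Bounds and Matching Algorithms

Table 1 lists three nested classes of compressed heads. Classes I and II have the same inference format: a list of retained frequencies and two narrower matrices. All proofs are in Appendix A.

| Class | Frequencies | Weights | Optimal additive term |
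|---|---|---|---|
| I | those of at most $k$ original pairs | rescaled originals | $M^2/k$ |
| II | those of at most $k$ original pairs | arbitrary | $rM^2/k^2$ |
| III | arbitrary | arbitrary | $r^3M^2/k^4$ |

*Table 1: Worst-case terms that must be added to $O(\tau_r^2)$ under Assumption 1.*

**Class I: selection.** We first record the baseline for the CR family. The upper bound is that of Drineas et al. (2006).

**Proposition 1 (Selection error).** *Every head and calibration set admit a Class-I head with gain at most $1$ and $V\le M^2/k$. Some stationary instance with $\tau_1=0$ forces $V\ge M^2/(4k)$ throughout Class I.*

**Class II: refitting.** Changing the weights makes it possible to exploit low rank, up to the following limit.

**Theorem 1 (Lower bound for retained frequencies).** *For all $1\le r\le k$, there is a stationary instance with $N=1$, with $T$ and $d$ polynomial in $k$, and with $\tau_r=0$, on which every Class-II head satisfies*
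$$V\ge c\,\frac r{k^2}M^2 .$$

Algorithm 1 attains this rate. It builds a short filter along the relative position that nearly reproduces $F$. A filter acts on each frequency by a matrix, so it can be folded into the query weights. The filtered queries have a small effective dimension, and a Nyström-type step then selects the pairs.

> **Algorithm 1: Class-II compression** (parameters in Appendix A.3)
>
> 1. Whiten the inputs and choose a window length of order $1+rT/k$.
> 2. Build a filter that nearly annihilates $F$ away from the two corners of the logit matrix.
> 3. Apply Hankel-norm approximation to the corners to build a second filter.
> 4. Combine the filters into a matrix $0\preceq B(\theta)\preceq I$. Replace $u_j$ by $g(B(\theta_j))u_j$, for a fixed smooth cutoff $g$.
> 5. Select pairs by determinantal sampling and refit their keys by regularized least squares.

**Theorem 2 (Refitting error).** *Under Assumption 1, for every head and all $1\le r\le k$, there is a Class-II head with gain at most $7$ and*
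$$V\le C\Big(\tau_r^2+\frac r{k^2}M^2\Big).$$

**Class III: new frequencies.** For $2\le G\le\infty$, put
$$\rho(r,k,G)=\frac{r^3}{k^4}+\frac{r}{k^2\log^2G}.$$

**Theorem 3 (Lower bound for all rotary heads).** *For all $1\le r\le k$ and $2\le G\le\infty$, there is a stationary instance with $N=1$, with $T$ and $d$ polynomial in $k$, and with $\tau_r=0$, on which every head with at most $k$ pairs and gain at most $G$ satisfies*
$$V\ge c\,\rho(r,k,G)M^2 .$$

> **Algorithm 2: Class-III compression** (parameters in Appendix A.4)
>
> 1. Split $F$ smoothly into pieces that shrink geometrically toward the lags $\pm T$.
> 2. Wrap each piece into a block circulant matrix and truncate its SVD.
> 3. Multiply each retained term by a short exponential sum that localizes it to its piece.

**Theorem 4 (Error with new frequencies).** *Under Assumption 1, for every head, all $1\le r\le k$, and $C\log^2(2k)\le G\le\infty$, there is a head with at most $k$ pairs, gain at most $G$, and*
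$$V\le C\big(\tau_r^2+\rho(r,k,G)M^2\big).$$

By Theorem 3, the rate $r^3/k^4$ requires $\log G=\Omega(k/r)$. At constant gain, Algorithm 1 is already worst-case optimal among all rotary heads.

### 3.3 The Role of Stationarity

Without Assumption 1, all three classes have the same worst-case rate.

**Proposition 2 (Arbitrary calibration).** *For every $k$, some nonstationary instance with $N=1$ and $\tau_1=0$ forces $V\ge M^2/(16k)$ for every head with at most $k$ pairs.*

## 4 Conclusion

Under stationary calibration, MoDeGPT's key-query guarantee can be improved to a constant times the logit tail plus $O(r/k^2)M^2$, without changing its inference format. The additive term is optimal for that format. New frequencies and exponentially large weights reduce it to order $r^3M^2/k^4$, which is the worst-case limit for any rotary head.

# Supplementary Material

## A Proofs

An *exponential sum* is an expression $\sum_j e^{\mathrm i\theta_jt}u_jv_j^*$ with real $\theta_j$. Its *mass* is $\sum_j\|u_j\|\|v_j\|$. For a matrix sequence $e$, write
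$$|e|_a^2=\sum_{t\in\mathbb Z}(a-|t|)_+\|e(t)\|_F^2 .$$
We write $\mathrm{Ch}_q$ for the Chebyshev polynomials and $\|\cdot\|_*$ for the nuclear norm.

Under Assumption 1, restrict to the range of the common second moment and whiten it. Then $QK^\top=\mathcal XL\mathcal X^\top$, where $\mathcal X$ depends only on the inputs and has orthonormal columns, and $L=[F(m-n)]_{m,n=1}^T$. Hence
$$V=|F-\hat F|_T^2,\qquad L=L_r+E,\quad \operatorname{rank}L_r\le r,\quad \|E\|_F=\tau:=\tau_r .$$

A head with $d$ pairs is an exponential sum with $2d$ terms in conjugate pairs. Its mass is at most $M/T$ by Cauchy–Schwarz. Conversely, the real part of a $k$-term sum of mass $W$ is a head with $k$ pairs, and balancing the query and key norms gives $\hat M=TW$. Taking the real part does not increase the error.

For the upper bounds we therefore discard zero terms and normalize:
$$F(t)=\sum_j e^{\mathrm i\theta_jt}u_jv_j^*,\qquad \sum_j\|u_j\|^2=\sum_j\|v_j\|^2=1,\qquad M\ge T. \tag{2}$$

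### A.1 Proof of Propositions 1 and 2: Baselines

*Proposition 1.* Let $a_j$ be the product of the Frobenius norms of the columns of $Q$ and of $K$ in pair $j$. Sample $k$ pairs independently with probabilities proportional to $a_j$, and rescale to obtain an unbiased estimate of $QK^\top$. Its variance is at most $(\sum a_j)^2/k\le M^2/k$. After balancing, $\hat M=\sum a_j\le M$.

For the lower bound, take $d=2k$ constant samples with tokens $e_1,\dots,e_d$. Set $\theta_j=0$, $u_j=e_j/\sqrt d$ and $v_j=e_1/\sqrt d$. Then $L$ has rank one and $M=T$. Each omitted pair contributes $T^2/d^2$ to the error, so $V\ge M^2/(4k)$. ∎

*Proposition 2.* Let $n=4k$ and $T=2n$. Use one sample, with token $e_1$ at position $T$ and token $e_2$ elsewhere. Take $n$ pairs with $\theta_j=2\pi j/n$, $u_j=e_1/\sqrt n$ and $v_j=e_2/\sqrt n$. Then $M^2=T-1$. Only the last row of logits is nonzero, and it equals $\mathbf 1[t=n]$ at lags $1\le t<2n$.

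Arrange these values in an $n\times n$ Hankel matrix, which is a permutation matrix. The same arrangement for a compressed head has rank at most $2k$. Each lag occurs at most $n$ times, so $nV\ge n-2k$. Thus $V\ge1/2\ge M^2/(16k)$. ∎

### A.2 Proof of Theorems 1 and 3: Lower Bounds

Call a scalar exponential sum $h$ a *spike of length $n$* if $h(0)=1$ and $\sum_{l=1}^{n-1}|h(l)|^2\le1/4$. Call it *cyclic* if it is also $n$-periodic.

**Lemma 1.** *A spike with at most $m$ terms and mass at most $W$ has length $n\le Cm\min\{m,\log(2W)\}$. If it is cyclic, then $n\le2m$.*

*Proof.* In the cyclic case, Cauchy–Schwarz and Parseval give
$$1\le\frac mn\sum_{l=0}^{n-1}|h(l)|^2\le\frac{5m}{4n}.$$

In general, assume $n\ge2m$. The $n\times n$ matrix $Z=[h(a-b)]$ has rank at most $m$. Put $Y=\|Z\|_*/n$, so that $1\le Y\le W$. The strictly lower triangular part $Z'$ of $Z$ satisfies $\|Z'\|_F^2\le n/4$, and $\det(Z-Z')=1$.

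The largest $m$ singular values of $Z-Z'$ sum to at most $nY+\sqrt{mn}/2\le2nY$. The squares of the others sum to at most $n/4$. Applying the arithmetic-geometric mean inequality to both groups gives
$$1\le(2nY/m)^m\,2^{-n/4}.$$
Hence $n\le Cm\log(2Y)$.

It remains to show $\log(2Y)\le Cm$. Let $q=\lfloor n/m\rfloor\ge n/(2m)$ and fix $-n<l<0$. The progression $l+q\mathbb Z$ has at least $m$ points in $[0,n)$. List its first $m$ nonnegative points in decreasing order and continue downward. The values of $h$ along this list form a sum $y_J=\sum_{j\le m}c_jw_j^J$ with $|w_j|=1$. We have $|y_0|,\dots,|y_{m-1}|\le1$, and $h(l)=y_J$ for some $J\le3m$.

Newton interpolation of $z^J$ at the points $w_j$ has the form $\sum_{a<m}b_a\prod_{j\le a}(z-w_j)$. Here $b_a$ is the complete symmetric polynomial of degree $J-a$ in $w_1,\dots,w_{a+1}$, so $|b_a|\le\binom Ja$. Therefore
$$|h(l)|\le\sum_a\binom Ja2^a\le27^m .$$
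It follows that $Y\le\sqrt m\,\|Z\|_F/n\le\sqrt m\,27^m$. ∎

The next lemma divides the budget of $k$ pairs among about $r$ frequency bands.

**Lemma 2.** *For $1\le r\le k$ and $n\ge2$, there is a stationary instance with $N=1$, with $\tau_r=0$, and with $T,d$ polynomial in $k,n$, that has the following property. Any head with at most $k$ pairs, gain at most $G$, and $V\le cM^2/(rn^2)$ yields a spike of length at least $n$, with at most $24k/r$ terms and mass at most $CG$. For a Class-II head, the spike is cyclic.*

*Proof.* Take $d_h=1$ and the all-ones sample. Write $f(s)=F(T-s)$. Then
$$V=\sum_{s=1}^{2T-1}\min\{s,2T-s\}\,|f(s)-\hat f(s)|^2 .$$
Our instances have $M=T$, so $\hat f$ has at most $2k$ terms and mass at most $G$.

For $r=1$, take $T=n$, $d=2T-1$ and
$$f(s)=\frac1d\sum_{j=0}^{d-1}\cos\frac{2\pi j(s-1)}d .$$
On $[1,d]$ this equals $\mathbf 1[s=1]$, so $L$ has rank one. If $V\le1/100$, then $\hat f(1+l)/\hat f(1)$ is the required spike, of length $d$.

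*The instance for $r\ge2$.* Let $R=\lfloor r/2\rfloor$ and $\omega=e^{2\pi\mathrm i/R}$. Let $\Lambda$ be a multiple of $R$, fixed below, and put $T=4n\Lambda$. For $0\le s\le2T$, set
$$\phi(s)=\frac{\cosh((T-s)/\Lambda)}{\cosh(T/\Lambda)},\qquad f(s)=\frac1R\sum_{a=0}^{R-1}\omega^{as}\phi(s).$$
Since $f$ is a sum of $2R$ geometric sequences, $\operatorname{rank}L\le r$.

The function $\phi$ is a positive multiple of the $2T$-periodization of $e^{-|s|/\Lambda}$, so its Fourier coefficients on $\mathbb Z_{2T}$ are nonnegative. The same holds for $f$, which is even and has $f(0)=1$. Thus $f(s)=\sum_{j=0}^T\alpha_j\cos(\pi js/T)$ for a probability vector $\alpha$. This is a head with $M=T$.

*Separating the bands.* Divide the unit circle into $R$ equal half-open arcs centered at the points $\omega^a$. Call an arc *good* if the terms of $\hat f$ with frequencies in it number at most $8k/R$ and have mass at most $4G/R$. At least half of the arcs are good.

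Put $\gamma=1-1/(2kR)$ and $q=8k^2R$, and consider the polynomial
$$A(z)=(1-z)\frac{1-\gamma^qz^q}{1-\gamma z}.$$
We have $\gamma^q\le e^{-4k}$, and $|1-\gamma z|^2=(1-\gamma)^2+\gamma|1-z|^2$ on the circle. Hence $|A|\le e^{C/k}$ there, and $|A(z)|\ge e^{-C/k}$ when $|\arg z|\ge\pi/R$. Define
$$\Pi_a(z)=\frac1R\sum_{l=0}^{R-1}(z\omega^{-a})^l\ \prod_{\vartheta}\frac{A(ze^{-\mathrm i\vartheta})}{A(\omega^ae^{-\mathrm i\vartheta})},$$
where $\vartheta$ ranges over the frequencies of $\hat f$ outside arc $a$.

This polynomial vanishes at those frequencies, satisfies $\Pi_a(\omega^{a'})=\mathbf 1[a=a']$, and has degree at most $H=17k^3R$. The squared moduli of the first factors sum to $1$ over $a$, so $\sum_a|\Pi_a|^2\le C$ on the circle. In particular, the coefficients of $\Pi_a$ have $\ell^1$ norm at most $C\sqrt H$.

With the shift $(\mathsf Sf)(s)=f(s+1)$, put
$$g_a(s)=R\omega^{-as}(\Pi_a(\mathsf S)\hat f)(s),\qquad \phi_a(s)=R\omega^{-as}(\Pi_a(\mathsf S)f)(s).$$
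For good $a$, the sum $g_a$ has at most $24k/r$ terms and mass at most $CG$. Since $\phi$ is $1/\Lambda$-Lipschitz, $|\phi_a-\phi|\le CRH^{3/2}/\Lambda$ on $[0,2T-H]$. Choose $\Lambda\ge H$, polynomial in $k$ and $n$, so that this is at most $10^{-3}/\sqrt n$. The choice does not depend on $\hat f$.

*Extracting a spike.* Apply Parseval to the restriction of $f-\hat f$ to $[\Lambda,2T-\Lambda]$, where every weight in $V$ is at least $\Lambda$. This gives
$$\sum_a\ \sum_{\Lambda\le s<2T-2\Lambda}|g_a(s)-\phi_a(s)|^2\le CR^2V/\Lambda .$$
The $\Lambda$ progressions $\{s_0+8\Lambda l:0\le l<n\}$ with $\Lambda\le s_0<2\Lambda$ are disjoint and lie in this range. For some good $a$ and some progression, the squared error is therefore at most $CRV/\Lambda^2$. If $V\le cM^2/(rn^2)=16c\Lambda^2/r$ with $c$ small, this is at most $10^{-6}$.

On that progression, $g_a$ is within $0.002$ of $\phi$ in $\ell^2$. Moreover,
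$$\phi(s_0)\ge e^{-2},\qquad \sum_{l=1}^{n-1}\phi(s_0+8\Lambda l)\le\frac{e^{-9}+e^{-6}}{1-e^{-8}}<0.003 .$$
So $h(l)=g_a(s_0+8\Lambda l)/g_a(s_0)$ is the required spike. In Class II, $g_a$ has period $2T=8n\Lambda$, so $h$ is cyclic. ∎

For Theorem 1, take $n=\lceil49k/r\rceil$. For Theorem 3, take $n=\lceil C_1(k/r)\min\{k/r,\log G\}\rceil$ with $C_1$ a large constant. In each case Lemma 1 excludes the spike of Lemma 2. Hence $V>cM^2/(rn^2)$, which gives both theorems. ∎

### A.3 Proof of Theorem 2: Compression with Retained Frequencies

Use the normalization (2). Proposition 1 covers $k<6912r$, so assume $k\ge6912r$. Put
$$b=\lfloor864rT/k\rfloor\le T/8,\qquad \Lambda=b+1 .$$

**Filters.** A filter of *reach* $q$ acts by $(He)(t)=\sum_{|l|\le q}h_le(t+l)$ and has symbol $H(\theta)=\sum_l h_le^{\mathrm il\theta}$. Suppose $\|H(\theta)\|_2\le1$ for all $\theta$. By Parseval, the energy of $He$ on an interval is at most the energy of $e$ on that interval enlarged by $q$ at each end. Summing over centered intervals gives
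$$|He|_a\le|e|_{a+q}. \tag{3}$$

Let the window $W_te$ stack $e(t),\dots,e(t+b)$ vertically. For a real orthogonal projection $P$, define
$$(R_Pe)(t)=\frac1\Lambda\sum_{l=0}^b\big[(I-P)W_{t-l}e\big]_l ,$$
where $[\cdot]_l$ is block $l$. This filter has real coefficients and reach $b$. Its symbol is $\Phi_\theta^*(I-P)\Phi_\theta$, where $\Phi_\theta=\Lambda^{-1/2}(e^{\mathrm il\theta}I)_{l=0}^b$ is an isometry. Thus $0\preceq R_P(\theta)\preceq I$, and the mean of $\operatorname{tr}(I-R_P(\theta))$ over $\theta$ is $\operatorname{rank}P/\Lambda$. By convexity,
$$\sum_{t=t_1}^{t_2}\|(R_Pe)(t)\|_F^2\le\frac1\Lambda\sum_{t=t_1-b}^{t_2}\|(I-P)W_te\|_F^2. \tag{4}$$

**Step 1: the interior.** Put $a=\lceil T/8\rceil$ and $T'=T-b$. For $1\le m\le T'$, the strip of $L$ with block rows $m,\dots,m+b$ consists of the windows $W_tF$ with $m-T\le t<m$. By averaging, one of the first $a$ strips and one of the last $a$ strips each meet $E$ in squared norm at most $8\Lambda\tau^2/T$. Together they contain all windows with $a-T\le t\le T'-a$.

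Let $A$ have columns $\sqrt\Lambda\,\Phi_{\theta_j}u_j$, so that $\|A\|_F^2=\Lambda$. Choose a real projection $P_1$ of rank at most $4r$ whose range contains the top $r$ left singular vectors of $A$ and the column spaces of the two chosen strips of $L_r$. Put $R_1=R_{P_1}$ and $e=R_1F$.

Every $W_tF$ is $A$ times a matrix of Frobenius norm $1$, and $\|(I-P_1)A\|_2^2\le\Lambda/r$. So (4) gives
$$\sum_{|t|\le T'-a}\|e(t)\|_F^2\le\frac{16\tau^2}T,\qquad \sum_{t\in J}\|e(t)\|_F^2\le\frac{|J|+b}r\quad\text{for every interval }J. \tag{5}$$

**Step 2: the corners.** The matrix $[e(m-n)]$, with $b<m\le T-b$ and $1\le n\le T$, is a contraction times $L$. It is therefore within $\tau$ of rank $r$ in Frobenius norm. So is its corner $[e(T'-1-x-y)]_{0\le x,y<a}$.

Let $e_+$ be the restriction of $e$ to $T'-a<t<T'$, and let $\Gamma=[e_+(T'-1-x-y)]_{x,y\ge0}$. By (5), $\Gamma$ is within $4\tau$ of that corner padded with zeros. Hence $\sum_{i>r}\sigma_i^2(\Gamma)\le25\tau^2$.

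Take the Hankel-norm approximant $\Gamma'$ of rank at most $2r$. Since $\sigma_{i+2r}(\Gamma-\Gamma')\le\sigma_i(\Gamma)$,
$$\|\Gamma-\Gamma'\|_F^2\le3r\,\sigma_{2r+1}^2(\Gamma)+\sum_{i>r}\sigma_i^2(\Gamma)\le100\tau^2 .$$
The entries of $\Gamma'$ define a sequence $e'_+$ on $t<T'$ with $|e_+-e'_+|_{T'}\le10\tau$. Its windows are, up to reversal, the block columns of the first $\Lambda$ block rows of $\Gamma'$. Their columns therefore span a space of dimension at most $2r$. Construct $e'_-$ in the same way at the opposite corner.

Choose a real projection $P_2$ of rank at most $8r$ whose range contains both spaces, and put $R_2=R_{P_2}$. Then $R_2e'_\pm$ vanishes on $|t|<T-2b$. By (3) and (5),
$$|R_2e|_{T-2b}\le|e-e'_+-e'_-|_{T'}\le24\tau .$$

**Step 3: the new queries.** Let $B=R_1R_2^2R_1$ and $z=BF$. The filter $B$ has reach $4b$ and satisfies $0\preceq B(\theta)\preceq I$. The identity $I-B=(I-R_1^2)+R_1(I-R_2^2)R_1$ shows that the mean of $\operatorname{tr}(I-B(\theta))$ is at most $24r/\Lambda$.

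By Step 2 and (5), $|z|_{T-4b}\le24\tau$, and $z$ has energy at most $(|J|+7b)/r$ on every interval $J$. Consequently, for every integer $q\ge0$,
$$|z|_{T+4qb}\le C(q+1)\big(\tau+b/\sqrt r\big). \tag{6}$$
This is immediate when $b=0$. Otherwise, on $|t|\le T-5b$ the new weight is at most $4q+5$ times the weight of $|\cdot|_{T-4b}$. The remaining lags form two intervals whose lengths and weights are at most $(4q+5)b$.

Fix a smooth $g:[0,1]\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/4,1]$. Write $1-g(x)=x\sum_qc_q\mathrm{Ch}_q(2x-1)$. Smoothness gives $\sum_q(q+1)|c_q|<\infty$. Define
$$\tilde u_j=g(B(\theta_j))u_j,\qquad \tilde F(t)=\sum_je^{\mathrm i\theta_jt}\tilde u_jv_j^* .$$
Then $F-\tilde F=\sum_qc_q\mathrm{Ch}_q(2B-I)z$. The $q$-th filter is a contraction of reach $4qb$, so (3) and (6) give
$$|F-\tilde F|_T\le C\big(\tau+b/\sqrt r\big). \tag{7}$$

**Step 4: effective dimension.** Let $\mathcal B$ be the matrix of $B$ restricted to the lags $|t|<T$. Then $0\preceq\mathcal B\preceq I$ and $\operatorname{tr}(I-\mathcal B)\le48rT/\Lambda$. Its spectral projection $\Pi$ for $[0,1/2]$ thus has rank at most $\nu=96rT/\Lambda$. Note that $9\nu\le k$.

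Consider the isometry $\Psi_\theta=(2T-1)^{-1/2}(e^{\mathrm i\theta t}I)_{|t|<T}$. The difference $\mathcal B\Psi_\theta-\Psi_\theta B(\theta)$ comes from filtering the $8b$ samples just outside the window, so its norm is at most $\sqrt{8b/T}$.

Let $X$ be the restriction of $(I-\Pi)\Psi_\theta$ to the spectral subspace of $B(\theta)$ for $[0,1/4]$. Then
$$\sqrt{8b/T}\ge\|\mathcal BX-XB(\theta)\|_2\ge\tfrac12\|X\|_2-\tfrac14\|X\|_2 .$$
Hence the vectors $y_j=\Psi_{\theta_j}\tilde u_j$ satisfy $\|(I-\Pi)y_j\|\le\delta\|u_j\|$, where $\delta^2=128b/T$.

**Step 5: the new keys.** Suppose first that $b>0$. Let $Y$ be the matrix with columns $y_j$, stacked above $\delta\operatorname{diag}(\|u_j\|)$. It is within squared Frobenius distance $2\delta^2$ of a matrix of rank at most $\nu$.

Apply (1) with $\lambda=\delta^2/\nu$. Then $\mathbb E|S|\le3\nu$. The columns of $\sum_jY_{:,j}v_j^*$ have total expected squared distance at most $\lambda$ from $\operatorname{span}Y_S$. By Markov's inequality, there are a set $S$ with $|S|\le9\nu$ and vectors $\hat v_j$, zero outside $S$, such that
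$$\Big\|\sum_jy_j(v_j-\hat v_j)^*\Big\|_F^2+\delta^2\sum_j\|u_j\|^2\|v_j-\hat v_j\|^2\le\frac{3\delta^2}\nu .$$

Put $\hat F(t)=\sum_{j\in S}e^{\mathrm i\theta_jt}\tilde u_j\hat v_j^*$. The first term gives
$$|\tilde F-\hat F|_T^2\le6T^2\delta^2/\nu=8b\Lambda/r\le16b^2/r .$$
The second term and Cauchy–Schwarz bound the mass of $\hat F$ by $1+\sqrt{27}<7$.

If $b=0$, run this step with $\delta\downarrow0$. The vectors $\hat v_j$ stay bounded and there are finitely many sets $S$, so a subsequential limit has $|\tilde F-\hat F|_T=0$.

Finally, $B$ has real coefficients, so conjugate terms have conjugate vectors $\tilde u_j$. If both terms of an original pair are selected, they merge into one pair in $\operatorname{Re}\hat F$. The head is therefore in Class II. With (7),
$$V\le C(\tau^2+b^2/r)\le C(\tau^2+rM^2/k^2).\qquad∎$$

### A.4 Proof of Theorem 4: Compression with New Frequencies

Use the normalization (2). By Proposition 1 we may assume that $k/r$ exceeds a large constant. If $T\le2$, then $b=0$ in Appendix A.3 and $V\le C\tau^2$. So assume $T\ge3$, and write $f(s)=F(T-s)$.

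Fix a smooth $\Phi$ with $\Phi=1$ on $(-\infty,0.99]$ and $\Phi(u)+\Phi(2-u)=1$. By the symmetry $t\mapsto-t$, it suffices to approximate $\Phi(s/T)f(s)$ with $k/2$ terms. The weight of index $s$ in the error is at most $s$.

The function $\psi(v)=\Phi(v)-\Phi(1.01v)$ is supported in $[0.98,1.01]$. For $u>0$,
$$\Phi(u)=\sum_\ell\psi(u/\ell),\qquad \ell\in\{1,\,1.01^{-1},\,1.01^{-2},\dots\}.$$
Fix also a smooth $0\le\tilde\psi\le1$, supported in $[0.97,1.02]$ and equal to $1$ on the support of $\psi$.

For each scale $\ell$, let $\{a,\dots,a+n-1\}$ be the integers in $[0.97\ell T,1.02\ell T]$. Omit the scale if this set is empty. Otherwise $n\asymp\ell T$. Put $f_\ell(s)=\psi(s/(\ell T))f(s)$ and form the block circulant
$$Z_\ell=\big[f_\ell\big(a+((x-y)\bmod n)\big)\big]_{0\le x,y<n}.$$

**Lemma 3.** *There are numbers $\varepsilon_\ell$ with $\sum_\ell\varepsilon_\ell^2\le C\tau^2$ such that the singular values $\sigma_i$ of $Z_\ell$ satisfy, for all $\mu>0$,*
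$$\sum_i\sigma_i\le Cn,\qquad \sum_{i>\mu}\sigma_i^2\le C\varepsilon_\ell^2+\frac{Cn^2}\mu\min\{1,r/\mu\}^8 .$$

*Proof.* We have $Z_\ell=[f_\ell(a+x-y)]+[f_\ell(a+n+x-y)]$. All indices here lie in $[0.92\ell T,\,1.07\ell T+1]$, hence in $[1,2T-1]$ and in $[0.9\ell T,2.1\ell T]$. With $f$ in place of $f_\ell$, the two matrices are therefore submatrices of $L$, up to reordering. Each has nuclear norm at most $n$ by (2).

Let $\varepsilon_\ell^2$ be the total squared norm of the two corresponding submatrices of $E$. Each lag occurs at boundedly many scales, so $\sum_\ell\varepsilon_\ell^2\le C\tau^2$.

Expand $\psi(v)=\sum_qc_qe^{2\pi\mathrm iqv/3}$ on $[0,3]$. The coefficients decay faster than any power. Each mode multiplies the two submatrices on the left and right by diagonal unitaries. This proves the first claim, which implies the second when $\mu\le12r$.

Otherwise let $q_0=\lfloor\mu/(12r)\rfloor$. The modes with $|q|\le q_0$ contribute a matrix of rank at most $2(2q_0+1)r\le\mu/2$, plus a matrix of Frobenius norm at most $C\varepsilon_\ell$. The other modes contribute nuclear norm at most $Cnq_0^{-4}$. Truncating that part to rank $\lfloor\mu/2\rfloor$ leaves squared Frobenius norm at most $Cn^2q_0^{-8}/\mu$. ∎

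**Lemma 4.** *For $0<\ell\le1$ and $D,\beta\ge1$, there is a scalar exponential sum $\chi$ with at most $CD^2\max\{\ell^{-1/2},(\ell\beta)^{-1}\}$ terms and mass at most $Ce^{2\beta}$, such that*
$$|\chi(u)-\tilde\psi(u/\ell)|\le CD^{-16}(1+u/\ell)^{-2}\qquad(0\le u\le2).$$

*Proof.* Put $\eta=\min\{1/2,\ell\beta^2/D^2\}$ and $h=\sqrt{\ell(\ell+\eta)}$. Define $\varphi\in[0,\pi/2)$ by
$$\cos\varphi=\cos(\eta+u/4)/\cos\eta .$$
Then $\varphi^2\asymp u(u+\eta)$. Write $u=\ell v$ and $\varphi=hw$. It follows that $w\asymp1$ for $0.9\le v\le1.1$, and that $(1+w)^2\ge c(1+v)$ throughout. The change of variables becomes
$$\frac{1-\cos hw}{h^2}=\frac{\cos\eta-\cos(\eta+\ell v/4)}{h^2\cos\eta}.$$
For $0.9\le v\le1.1$, each side has first derivative $\asymp1$ in its own variable and uniformly bounded higher derivatives. So $\Psi(w)=\tilde\psi(v)$, extended by zero and then evenly, has uniformly bounded support and uniformly bounded derivatives of each order.

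Multiply its Fourier transform by $\zeta(\xi/D)$, where $\zeta$ is a fixed even smooth function, supported in $[-1,1]$ and equal to $1$ near $0$. The transform and its derivatives decay faster than any power, uniformly in the parameters. The resulting function $\Psi_D$ therefore satisfies
$$|\Psi-\Psi_D|(w)\le CD^{-16}(1+|w|)^{-4}.$$
By Poisson summation,
$$\sum_{j\in\mathbb Z}\Psi_D\Big(\frac{\varphi+2\pi j}h\Big)=\sum_{0\le q\le D/h}c_q\cos q\varphi,\qquad\sum_q|c_q|\le C .$$
On $[0,\pi/2)$, this differs from $\Psi(w)$ by at most $CD^{-16}(1+w)^{-4}$. Hence
$$\chi(u)=\sum_qc_q\,\mathrm{Ch}_q\big(\sec\eta\,\cos(\eta+u/4)\big)$$
has the required accuracy. It has at most $2D/h+1\le CD/\sqrt{\ell\eta}$ terms, which is within the stated bound.

To bound the mass, note that $\mathrm{Ch}_q(\lambda\cos x)$ has nonnegative Fourier coefficients when $\lambda\ge1$. This follows by Taylor expansion at $\lambda=1$, because every derivative of $\mathrm{Ch}_q$ is a nonnegative combination of Chebyshev polynomials. For $\lambda=\sec\eta$, its mass is thus $\mathrm{Ch}_q(\sec\eta)\le e^{2q\eta}$. Finally, $q\eta\le D\sqrt{\eta/\ell}\le\beta$. ∎

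**Construction.** Put $\kappa=c_0k/r\ge1$ for a small constant $c_0$, and let
$$\beta=\min\{\kappa,\tfrac14\log G\},\qquad \Delta=\frac{T}{\kappa\beta\sqrt r}.$$
At scale $\ell$, put $x=\kappa\beta\ell$ and $\mu=r\min\{x^{1/4},x^{3/2}\}$. Then $n\asymp\Delta\sqrt r\,x$.

Block diagonalize $Z_\ell$ by the discrete Fourier transform and take the SVD of each block. This gives
$$f_\ell(s)=\tilde\psi\big(s/(\ell T)\big)\sum_i\gamma_i(s),$$
where $\gamma_i$ is a single $n$-periodic exponential term of mass $\sigma_i/n$. These terms are orthogonal over each period, with energies $\sigma_i^2/n$.

Discard the terms with $i>\mu$ and group the rest by $2^j\le i<2^{j+1}$. In group $j$, replace the cutoff $\tilde\psi$ by $\chi(s/T)$ from Lemma 4, with
$$D_j=\big(\mu2^{-j}\max\{1,x^{1/4}\}\big)^{1/4}\ge1 .$$

**Number of terms.** Since $\beta\le\kappa$, scale $\ell$ uses at most
$$C\kappa\max\{x^{-1/2},x^{-1}\}\sum_{2^j\le\mu}2^jD_j^2\le C\kappa r\min\{x^{1/2},x^{-1/8}\}$$
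terms. The values of $x$ form a geometric progression, so the total is at most $C\kappa r$. This is at most $k/2$ when $c_0$ is small.

**Error.** By Lemma 3, the terms discarded at scale $\ell$ have weighted squared norm at most
$$C\sum_{i>\mu}\sigma_i^2\le C\varepsilon_\ell^2+C\Delta^2\min\{x^{1/2},x^{-1/4}\}.$$
Their supports overlap boundedly across scales, so their sum has squared norm at most $C(\tau^2+\Delta^2)$.

Group $j$ has $\sum\sigma_i^2\le Cn^22^{-j}$. Summing the envelope in Lemma 4 period by period, the replacement of its cutoff has weighted norm at most $CD_j^{-16}n2^{-j/2}$. The sum over $j$ is at most
$$Cn\mu^{-1/2}\min\{1,x^{-1}\}\le C\Delta\min\{x^{1/4},x^{-1/8}\}.$$
The sum over scales is at most $C\Delta$. Therefore
$$V\le C(\tau^2+\Delta^2)\le C\big(\tau^2+\rho(r,k,G)M^2\big).$$

**Gain.** A scale retains terms only if $r^{-2/3}\le x\le\kappa\beta$. There are $O(\log2k)$ such scales, and each contributes mass at most $Ce^{2\beta}\le C\sqrt G$. The total is at most $G$ once $G\ge C\log^2(2k)$. ∎

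## B Limitations

**Worst-case instances.** The hard instances for Theorems 1 and 3 have equally spaced frequencies, may have many more than $k$ pairs, and concentrate near the largest lags. We do not determine the optimal rate for a fixed geometric frequency schedule or a fixed ratio $k/d$.

**Objective.** As in MoDeGPT, errors are measured before the causal mask and the softmax. Stationarity is an idealization for a finite calibration set.

**Constants and range.** The constants are large, and we report no experiments. For gains between $7$ and $C\log^2(2k)$, Theorems 2 and 3 leave a gap of order at most $(\log\log k)^2$.
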